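# Optimal Self-triggered Min-max Control of Linear Multi-agent Systems with Communication Delays Is NEXPTIME-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of the network-wide, finite-horizon problem behind self-triggered min-max distributed model predictive control (DMPC). Dynamically decoupled linear agents with bounded disturbances minimize a worst-case quadratic formation cost. They use deterministic policies, communicate over delayed links, and each has a fixed budget of triggering instants. We prove that this problem is NEXPTIME-complete, and that for $M$ agents its value is NEXPTIME-hard to approximate within the factor $M^{1/12}$. Hardness holds for identical stable agents of order eight, horizon six, delays of at most five steps and three triggering instants per agent. With no unproved hypothesis, there is a $\delta>0$ such that no deterministic controller running in time $2^{M^\delta}$ is within the factor $M^\delta$ of the optimum on all such networks. The proof rests on networks in which self-triggering beats every time-triggered policy with the same budget by a factor of order $M^{1/8}$. The time-triggered problem is EXPTIME-complete at exponentially high accuracy, and with instantaneous all-to-all communication the problem lies in PSPACE.

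*Index Terms:* Min-max DMPC, self-triggered control, communication delays, computational complexity.

## I. Introduction

DMPC controls a multi-agent system (MAS) by letting each agent optimize its own inputs with data from its neighbors [2]. Two further tools address uncertainty and the price of communication. Min-max MPC optimizes a feedback policy against the worst disturbance [3]. Self-triggered MPC decides at each sampling instant when to sample next [4], [5].

Wei, Zhang and Shi [1] combine the three for asynchronous MAS with bounded delays. They analyze recursive feasibility and practical stability, and their simulation roughly halves the number of transmissions at a small loss of performance. They name the absence of efficient min-max solvers as the principal obstacle. This raises two questions. How much can self-triggering gain in the worst case? Can any efficient method come close to the best performance available with a given number of transmissions?

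Known lower bounds leave the second question open. Adjustable robust linear programming is NP-hard [6], and so is approximating a worst-case quadratic cost within any factor below $\pi/2$ [7]. The authors of [8] place multistage robust problems with discrete recourse in the polynomial hierarchy and in PSPACE. None of these results excludes a polynomial-time algorithm unconditionally. Decentralized Markov decision processes are NEXPTIME-complete [9], even approximately [10], but the reductions use freely chosen transition and reward tables. Decoupled linear agents with a convex cost have no such freedom. For a fixed schedule their information is partially nested [11], and the best affine policy solves a convex program [12].

On the first question, earlier results suggest that little can be gained. For linear estimation over a symmetric convex set, adaptive measurements improve the worst-case error by at most a factor of two [13]. For a single loop, event-triggering cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control [14].

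We show that delayed networks behave differently. There are three contributions, all for deterministic policies on a finite horizon.

- Optimal self-triggered min-max control of $M$ linear agents is NEXPTIME-complete, and NEXPTIME-hard to approximate within $M^{1/12}$ for one fixed agent model (Theorem 1). The reduction also gives an unconditional lower bound on the running time of near-optimal controllers (Theorem 2).
- With $K$ triggering instants per agent, self-triggering lowers the worst-case cost by a factor of at most $(2MK)^2$. On some networks with $K=3$, the factor is at least $M^{1/8}/14$ (Theorem 3).
- Without self-triggering, the problem is EXPTIME-complete when the accuracy is given in binary. With instantaneous all-to-all communication, it is in PSPACE (Theorem 4).

The main observation is that a self-triggered relay must decide whether to forward a disturbance before seeing it, although it may have seen the disturbances of other agents. The relays therefore play a hat-guessing game. Good play forces their triggering instants to vary, and the resulting patterns serve as the questions of a multi-prover proof system. Several ingredients are borrowed. Hat guessing and the local lemma were used to derandomize auctions in [15], [16]. The three-prover formulation of NEXPTIME follows [17], and the map that generates questions adapts constructions for bit-fixing sources [18], [19].

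Section II states the problem, and Section III constructs the networks and their scheduler. Section IV proves the theorems. Section V gives a small example, and Section VI concludes.

We write $\mathbb I_{[m,n]}$ for the integers in $[m,n]$ and $\|x\|_Q^2=x^{\mathrm T}Qx$. The size of a circuit $D$ is $|D|$, and the length of a word $X$ is $|X|$. Complexity classes are as in [20], and reductions are polynomial-time many-one.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

**Lemma 1** ([21], [22]).

1. *Local lemma.* Suppose each of finitely many events has probability at most $q$ and is mutually independent of all but at most $d$ others. If $eq(d+1)\le1$, then with positive probability none occurs.
2. *Cauchy–Davenport.* For a prime $p$ and nonempty $S_1,\dots,S_k\subseteq\mathbb F_p$, the set $S_1+\dots+S_k$ has at least $\min\{p,\,1+\sum_l(|S_l|-1)\}$ elements.

**Definition 1.** A *solution* of a Boolean circuit $D$ with $3n+3$ inputs is a triple of functions $\alpha_\lambda:\{0,1\}^n\to\{0,1\}$ such that
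$$D\big(a_1,a_2,a_3,\alpha_1(a_1),\alpha_2(a_2),\alpha_3(a_3)\big)=1$$
for all *addresses* $a_1,a_2,a_3\in\{0,1\}^n$.

**Lemma 2** (cf. [17]).

1. For each language $\mathcal L$ in NEXPTIME, one can compute from $X$, in polynomial time, a circuit that has a solution if and only if $X\in\mathcal L$.
2. For each $\mathcal L$ in EXPTIME, one can compute in polynomial time a solvable circuit and an address $a^*$. In every solution, $\alpha_1(a^*)=1$ if and only if $X\in\mathcal L$.

*Proof.* Take the Cook–Levin 3-CNF formula of the exponential-time computation. Its variables have names of polynomial length, and its clauses can be recognized in polynomial time. Let $D$ reject when equal names receive different values, or when the three values falsify a clause. Solutions are then the satisfying assignments.

For 2), use a deterministic machine, omit the acceptance clause, and let $a^*$ name the acceptance variable. ∎

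Only Theorem 4 uses the next lemma. Consider a game in which every position $q\in\{0,1\}^n$ is terminal with payoff $\pm1$, or is a *choice* or *coin* position with successors $q^+,q^-$. Its value $\nu(q)$ is, respectively, the payoff, the maximum of $\nu(q^\pm)$, or their mean.

**Lemma 3** ([23]). For each $\mathcal L$ in EXPTIME, one can compute from $X$, in polynomial time, a circuit describing such a game. Plays have at most $2^n$ moves. The initial position satisfies $\nu(q_0)=1$ if $X\in\mathcal L$, and $\nu(q_0)\le0$ otherwise.

*Proof.* By [23], every language in P has a public-coin interactive proof with perfect completeness, soundness error $1/2$, and a polynomial-time, logarithmic-space verifier. Apply this to an exponentially padded version of $\mathcal L$. Positions are verifier configurations with a step counter, and the prover's bits are the choices. Acceptance pays $1$ and rejection pays $-1$. ∎

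### B. Problem formulation

Agent $i\in\mathbb I_{[1,M]}$ has a known initial state and the dynamics
$$x_i(t+1)=Ax_i(t)+Bu_i(t)+Ew_i(t),\qquad \|w_i(t)\|_\infty\le1. \tag{1}$$
It receives messages from its neighbors $j\in\mathcal N_i$. The cost uses the formation terms of [1]:
$$J=\sum_{t=1}^{N}\sum_{i=1}^M\Big(\|x_i(t)\|^2_{Q_i}+\|u_i(t-1)\|_{R_i}^2+\sum_{j\in\mathcal N_i}\|x_i(t)-x_j(t)\|^2_{Q_{ij}}\Big), \tag{2}$$
where $Q_i,Q_{ij}\succeq0$ and $R_i\succ0$.

**Assumption 1.** The integer triggering instants $0=t_0^i<t_1^i<\cdots$ satisfy $t^i_{k+1}-t_k^i\le\bar H$. At most $K$ of them are smaller than $N$, where $K\bar H\ge N$. A message sent by $j\in\mathcal N_i$ at time $t$ is available to $i$ from time $t+\tau_{ij}$, where $\tau_{ij}\ge1$ is an integer.

The *record* of an agent is the set of time-stamped measurements it holds. At each $t_k^i<N$, agent $i$ adds $x_i(t_k^i)$ and all available messages to its record, and broadcasts the record. It then selects $t_{k+1}^i$ and its inputs until that time.

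**Definition 2.** A *policy* $\pi$ makes these selections as arbitrary deterministic functions of the records. It is *time-triggered* if all triggering instants are fixed in advance. Put $V(\pi)=\sup_wJ$. The infimum of $V(\pi)$ over all policies is $V^{\rm st}$, and the infimum over time-triggered policies is $V^{\rm tt}$.

An instance consists of the rational data above, with $N$ in unary, and rationals $V_-<V_+$. Problem $\mathcal P^{\rm st}$ is to distinguish $V^{\rm st}\le V_-$ from $V^{\rm st}\ge V_+$. Problem $\mathcal P^{\rm tt}$ is the same for $V^{\rm tt}$.

**Definition 3.** An instance is *basic* if the graph is complete, the initial states are zero, $N=6$, $K=\bar H=3$, $\tau_{ij}\le5$, and every agent has eight states, three inputs and a scalar disturbance, with
$$x_{i,1}^+=x_{i,4}+u_{i,1},\quad x_{i,2}^+=u_{i,2},\quad x_{i,3}^+=u_{i,3},\quad x_{i,l}^+=x_{i,l+1}\ (l\in\mathbb I_{[4,7]}),\quad x_{i,8}^+=w_i. \tag{3}$$

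In a basic instance, $x_{i,8}(1)=x_{i,4}(5)=w_i(0)$ and $x_{i,1}(6)=w_i(0)+u_{i,1}(5)$. An agent that triggers at time 5 can therefore assign its first three states at time 6 freely.

**Remark 1.** Broadcasting the record loses no generality, because any other message, such as a predicted trajectory, can be recomputed from it. The budget $K$ plays the role of the average sampling time reported in [1]. Adversarial time-varying delays in $\mathbb I_{[1,\tau_{ij}]}$ give the same values: receivers can hold early messages back, and the adversary can always use the largest delay.

### C. Asynchronous communication with delays

Let $t<t'$ be consecutive triggering instants of agent $j$. We call the disturbances $w_j(l)$ with $t\le l<\min\{t',N\}$ a *block*. If $t'<N$, its *innovation* is $\sum_{l=t}^{t'-1}A^{t'-1-l}Ew_j(l)$.

A record containing $x_j(t')$ contains the whole record of $j$ at $t'$, and the time stamps identify that part. Its holder can thus recompute the inputs of $j$ and obtain the innovation. Conversely, the measurements can be rebuilt from the innovations. Hence policies can equally be written as functions of time-stamped innovations.

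Given a block, call a triggering event *informed* if its record contains $x_j(t')$.

**Lemma 4.** Fix a policy. Let $w'$ differ from $w$ only within one block of the run on $w$. Then the two runs have the same uninformed events, with the same records and decisions.

*Proof.* We use induction on time and also show that each agent first becomes informed at the same time in both runs.

Consider an agent $i$ that is not informed before time $T$. Its earlier decisions agree, so it triggers at $T$ in both runs or in neither. It becomes informed at this event exactly when $(i,T)=(j,t')$, or when some $l\in\mathcal N_i$ was informed by time $T-\tau_{il}$. This condition is the same in both runs.

If the condition fails, all messages received by $i$ come from uninformed events, so they agree. Its own state agrees too, since for $i=j$ we must have $T\le t$. ∎

## III. Self-triggered Scheduling as a Switching Game

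This section defines a game, gives a good strategy for it, and realizes the game as a basic instance.

### A. The switching game

Let $L\ge2$ be a power of two, and let $h_1,\dots,h_L\in\{\pm1\}^L$ be the rows of a Hadamard matrix. There are $P$ *stations*. Station $r$ receives a vector $d_r\in[-1,1]^L$, and its *channel* $c$ carries $y_{r,c}=h_c^{\mathrm T}d_r/L$. Orthogonality gives
$$\sum_{c=1}^L y_{r,c}^2\le1. \tag{4}$$

The game has Boolean variables $b_k$. Variable $k$ observes a set $O_k$ of stations. Among the variables are the *channel variables* $b_{r,c}$, which satisfy $r\notin O_{(r,c)}$. Channel $(r,c)$ is *dropped* if $b_{r,c}=0$.

The game also has a CNF formula $\varphi$, in which no clause repeats a variable. It contains $\bigvee_c\neg b_{r,c}$ for every $r$, so each station must drop a channel.

**Definition 4.** A *strategy* gives each $b_k$ as a function of $(d_r)_{r\in O_k}$ so that $\varphi$ always holds. Its *loss* is
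$$\sup_d\sum_{r,c}(1-b_{r,c})\,y_{r,c}^2.$$
A *test* is a choice of $d_r\in\{\pm h_1,\dots,\pm h_L\}$ for every $r$. A *test strategy* is a strategy defined only on tests. Write $g_r$ for the first dropped channel of station $r$. The station is *rigid* if $g_r$ is the same on all tests.

### B. Distributed self-triggered scheduler

Let $s\ge2$ be a power of two and $L=s^3$. A *cluster* consists of $s^2$ stations. The channel variables of each station observe exactly the other stations of its cluster. Any fixed choice of dropped channels has loss at least $s^2$.

**Lemma 5.** A cluster has a strategy that drops exactly one channel per station and has loss at most $5s$.

*Proof.* Let $S_r=\{c:y_{r,c}^2>1/s\}$. By (4), $S_r$ belongs to the family $\mathcal F$ of sets of fewer than $s$ channels, and $|\mathcal F|\le L^s=s^{3s}$.

For every $r$ and every value $S_{-r}$ of the other sets, draw a channel $G_r(S_{-r})$ independently and uniformly. For each $S\in\mathcal F^{s^2}$, consider the event that $G_r(S_{-r})\in S_r$ for at least $4s$ stations. Its probability is at most
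$$\binom{s^2}{4s}\Big(\frac sL\Big)^{4s}\le\Big(\frac e{4s}\Big)^{4s}=:q.$$
Two events share a draw only if their tuples differ in one entry. Hence $d+1\le s^{2+3s}$ in Lemma 1, and
$$eq(d+1)\le e\,(e/4)^{4s}s^{2-s}<1.$$

Fix functions $G_r$ for which no event occurs, and let station $r$ drop $G_r(S_{-r})$. Fewer than $4s$ stations lose more than $1/s$, and none loses more than $1$. The loss is at most $4s+s^2/s=5s$. ∎

### C. The network and its control algorithm

Fix a switching game. Each variable $k$ becomes an agent called a *switch*. Triggering at time 3 represents $b_k=1$, and triggering at time 4 represents $b_k=0$.

A *demand* is a set of pairs $(k,t)$. It is *met* if switch $k$ triggers at time $t$ for at least one of its pairs. We form the demand $\{(k,2)\}$ for every $k$. We also form one demand per clause of $\varphi$, replacing $b_k$ by $(k,3)$ and $\neg b_k$ by $(k,4)$.

The other agents are:

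- $L$ *sources* per station, whose disturbances at time 0 form $d_r$;
- $L$ *adders* and one *tracker* per channel;
- one source and one tracker per demand.

All delays equal 5, except on the *fast links* in Table I. Only a fast link can deliver a message sent after time 0 before the horizon ends.

**Table I. Fast links**

| From | To | Delay |
|---|---|---|
| source of station $r$ | adder of a channel of $r$ | $1$ |
| source of station $r$ | switch $k$ with $r\in O_k$ | $1$ |
| source of station $r$ | switch $(r,c)$ | $2$ |
| switch $(r,c)$ | tracker of channel $(r,c)$ | $2$ |
| source of a demand containing $(k,t)$ | switch $k$ | $t-1$ |
| switch $k$ | tracker of a demand containing $(k,t)$ | $5-t$ |

With $M$ the total number of agents, put
$$\omega=300M^2,\qquad U=\omega L^2.$$
Every weighting matrix is the identity plus the penalties listed next. Each penalty is a square in one state vector, one input vector, or the difference of two state vectors, so it fits (2).

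*Channel $(r,c)$.* Let $\xi_l$ and $v_l$ be the state and input of the $l$th source of $r$. Let $\zeta_l$ be the state of the $l$th adder, with $\zeta_0=0$, and let $\theta$ be the tracker's state. Put $\iota(l)=2$ for even $l$ and $\iota(l)=3$ for odd $l$. For $l\in\mathbb I_{[1,L]}$, give weight $4L\omega$ to the square of each of
$$v_{l,1},\qquad \zeta_{l,1}-\xi_{l,1},\qquad \zeta_{l,\iota(l-1)}-\zeta_{l-1,\iota(l-1)},\qquad \zeta_{l,\iota(l)}-\zeta_{l,\iota(l-1)}-h_{c,l}\zeta_{l,1}. \tag{5}$$
Give weight $\omega$ to the square of $\theta_2-\zeta_{L,2}$.

At the last stage, these $4L+1$ errors add up, with signs, to $\theta_2(6)-h_c^{\mathrm T}d_r$. Their reciprocal weights add up to $2/\omega$. By Cauchy–Schwarz,
$$\text{penalty of channel }(r,c)\ \ge\ \tfrac\omega2\big(\theta_2(6)-h_c^{\mathrm T}d_r\big)^2. \tag{6}$$

*Demand with source $j$ and tracker $i$.* Give weight $UP$ to $u_{j,1}^2$ and to $(x_{i,1}-x_{j,1})^2$. In the same way,
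$$\text{penalty of the demand}\ \ge\ \tfrac{UP}2\big(x_{i,1}(6)-w_j(0)\big)^2. \tag{7}$$

The resulting instance is basic. Its weights are positive definite, with integer entries bounded by a polynomial in $M$. Algorithm 1 turns a strategy into a policy.

**Algorithm 1: Self-triggered implementation of a strategy**

1. Sources trigger at $0,1,4$. Adders and trackers trigger at $0,3,5$.
2. Switch $k$ triggers at $0$ and $2$. At time 2 it reads $(d_r)_{r\in O_k}$ and evaluates $b_k$. It triggers next at 3 if $b_k=1$, and at 4 otherwise.
3. All inputs are zero, except that adders and trackers use $u_i(5)$ as follows.
   - Adders make the errors (5) vanish.
   - The tracker of $(r,c)$ sets $\theta_2(6)=h_c^{\mathrm T}d_r$ if it has received $d_r$, and $\theta_2(6)=0$ otherwise.
   - The tracker $i$ of a demand with source $j$ sets $x_{i,1}(6)=w_j(0)$.

## IV. Theoretical Analysis

**Lemma 6.** The network of a switching game has the following properties.

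1. If a strategy has loss $\ell$, then $V^{\rm st}\le U(\ell+1)$.
2. Let $V(\pi)<UP/2$. Apply a test with all other disturbances zero, and put $b_k=1$ exactly when switch $k$ triggers at time 3. This defines a test strategy with at most $2V(\pi)/U$ rigid stations.

*Proof.* **Part 1.** Run Algorithm 1. Since $\varphi$ holds, all demands are met. By Table I, each demand's tracker receives its source's disturbance by time 5. The tracker of $(r,c)$ receives $d_r$ exactly when $b_{r,c}=1$.

The penalties vanish before the last stage, where they total $U\sum(1-b_{r,c})y_{r,c}^2\le U\ell$. All state and input entries have magnitude at most $L$. The identity weights thus contribute at most $6M(11+32M)L^2\le U$.

**Part 2: demands.** Suppose that on some test a demand with source $j$ and tracker $i$ is not met. Consider the first block of $j$, which is measured at time 1 or later.

No fast link leaves a tracker. So $i$ can become informed only through a switch $k$ with $(k,t)$ in the demand. That switch must trigger no earlier than $1+(t-1)$ and no later than $5-(5-t)$, that is, exactly at $t$. It does not, so $i$ remains uninformed.

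By Lemma 4, $x_{i,1}(6)$ is unchanged when $w_j(0)$ is set to $1$ or $-1$. For one of these signs, (7) gives $J\ge UP/2$, a contradiction.

**Part 2: the strategy.** Every switch therefore triggers at 0 and 2. As $K=3$, it cannot trigger at both 3 and 4. Since all demands are met, the values $b_k$ satisfy $\varphi$.

The value $b_k$ is selected at time 2. A message sent at time 1 depends only on the sender's disturbance at time 0. By Table I, the record of switch $k$ up to time 2 thus depends only on $(d_r)_{r\in O_k}$.

**Part 2: rigid stations.** Put $d_r=\sigma_rh_{g_r}$ at each rigid station, with independent uniform signs $\sigma_r$, and put $d_r=h_1$ elsewhere.

For rigid $r$, switch $(r,g_r)$ does not trigger at 3. Apart from time-0 messages, its tracker receives only that switch's records from times at most 2. These do not depend on $d_r$. Hence $\theta_2(6)$ is independent of $\sigma_r$, and by (6) the expected penalty of the channel is at least $\omega L^2/2=U/2$. Summing over rigid stations gives the bound. ∎

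**Lemma 7.** Problem $\mathcal P^{\rm st}$ is in NEXPTIME, and $\mathcal P^{\rm tt}$ is in EXPTIME. If every measurement is instead available to all agents at once, both problems are in PSPACE.

*Proof.* **Quantization.** Partition the innovation space into half-open cubes of side $\Delta$. For each block length, choose one attainable innovation in every cell that has one. Given a policy $\pi$ with $V(\pi)<V_+$, let $\pi'$ apply $\pi$ to these representatives.

For a rational matrix $C$, Hoffman's bound [24, Ch. 10] gives a constant $\eta_C$ of polynomial bit length with the following property. If $\|w\|_\infty\le1$ and $y$ is the image under $C$ of a point of the unit cube, then some $w'$ in that cube satisfies
$$Cw'=y,\qquad \|w'-w\|_\infty\le\eta_C\|y-Cw\|_\infty.$$

Apply this to each measured block in the run of $\pi'$ on $w$. We obtain $w'$ within $2^{\rm poly}\Delta$ of $w$ on which $\pi$ makes exactly the same decisions. Since $R_i\succ0$, the inputs are bounded by $2^{\rm poly}$, and $J$ has Lipschitz constant $2^{\rm poly}$ on this range. Round the inputs to multiples of $\Delta$ as well. For a suitable $\Delta=2^{-\rm poly}$, the cost rises by at most $(V_+-V_-)/4$. The policy is now a table of exponential size, and a fixed schedule stays fixed.

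**Evaluation.** A list of blocks and cells describes a polytope of disturbances, with some faces removed. The inputs are constant on it. If it is nonempty, the supremum of the convex function $J$ is attained at a vertex of its closure. A table can thus be guessed and evaluated in exponential time.

For a fixed schedule, these polytopes do not depend on the table. The best real-valued table minimizes a maximum of exponentially many convex quadratics over a box. The ellipsoid method finds it to the required accuracy in exponential time [25], and there are at most $2^{MN}$ schedules.

With instantaneous communication, all agents triggering at a given time hold the same record. The quantized problem is then a perfect-information game with $N$ rounds and moves of polynomial length. Depth-first search evaluates it in polynomial space. ∎

**Theorem 1.** Problem $\mathcal P^{\rm st}$ is NEXPTIME-complete. It is NEXPTIME-hard even for basic instances with $V_+\ge M^{1/12}V_->0$ and positive definite integer weights bounded by a polynomial in $M$.

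*Proof.* Membership is in Lemma 7. For hardness, take a circuit $D$ from Lemma 2, with address length $n$.

**Construction.** Let $s\ge2$ be a power of two and $L=s^3$. Let $p$ be the least prime above $\max\{L,2n\}$, and put $m=4np$.

Form three *teams*, indexed by $\lambda$. Each team has $2n$ *groups* of $2p$ clusters, hence $m$ clusters. Thus $P=3ms^2$. Number the stations within each cluster by $\rho\in\mathbb I_{[1,s^2]}$.

For a team $\lambda$, a number $\rho$ and a group $\gamma\in\mathbb I_{[1,2n]}$, let $z_\gamma\in\mathbb F_p$ be the sum of $g_r$ over the group's stations with number $\rho$. Define the address $a_{\lambda,\rho}\in\{0,1\}^n$ as the pattern of nonzero entries of
$$\Big(\sum_{\gamma=1}^{2n}\gamma^{\,l}z_\gamma\Big)_{l=0}^{n-1}\in\mathbb F_p^n. \tag{8}$$

Add an *answer variable* $o_{\lambda,\rho}$ that observes exactly the stations of team $\lambda$. Require
$$D(a_{1,\rho},a_{2,\rho},a_{3,\rho},o_{1,\rho},o_{2,\rho},o_{3,\rho})=1\qquad\text{for every }\rho. \tag{9}$$
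To express (9) in $\varphi$, take a circuit that checks it from the channel and answer variables. Give each gate a variable that observes all stations. Add the usual clauses defining the gates and asserting the output. Finally, build the network of Section III-C.

**Completeness.** Suppose $D$ has a solution. Use Lemma 5 in every cluster. An answer variable sees its whole team, so it can compute $a_{\lambda,\rho}$ and take the value $\alpha_\lambda(a_{\lambda,\rho})$. Gate variables take their correct values.

This strategy has loss at most $15ms$. By Lemma 6,
$$V^{\rm st}\le16Ums=:V_-.$$

**Soundness.** Put $V_+=Ums^2/8=(s/128)V_-$, and suppose that $V(\pi)<V_+$. Lemma 6 gives a test strategy with fewer than $ms^2/4=nps^2$ rigid stations. So there is a number $\rho$ carried by fewer than $np$ rigid stations. Fix it, and consider only the stations with that number.

In each team, fewer than $n$ groups have $p$ or more rigid stations. Thus at least $n$ groups have more than $p$ nonrigid ones. At a nonrigid station, $g_r$ takes at least two values in $\mathbb F_p$. Different clusters observe disjoint stations, so their values can be chosen independently. By Lemma 1, $z_\gamma$ takes every value in $\mathbb F_p$ for each of these groups, independently across groups.

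Any $n$ columns of the Vandermonde matrix in (8) are linearly independent. Therefore $a_{\lambda,\rho}$ takes every value in $\{0,1\}^n$ as the test on team $\lambda$ varies.

For each $\lambda$ and address $a$, choose any test on team $\lambda$ that produces $a$. Let $\alpha_\lambda(a)$ be the resulting value of $o_{\lambda,\rho}$. A team's address and answer depend only on its own stations, so any three chosen tests can be applied together. By (9), the functions $\alpha_\lambda$ solve $D$. Hence $V^{\rm st}\ge V_+$ when $D$ has no solution.

**Size.** For $s\ge2n$ we have $p\le2s^3$, so $P=O(ns^5)$. Each station accounts for $O(L^2)$ agents, including those for the gates that find and add $g_r$. The rest of (9) needs $s^2\operatorname{poly}(|D|,\log s)$ agents. Thus
$$M=O(ns^{11})+s^2\operatorname{poly}(|D|,\log s).$$
Choose $s$ within a factor of two of a sufficiently large fixed power of $|D|$. Then $M\le(s/128)^{12}$, and the reduction takes polynomial time. ∎

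**Remark 2.** The time hierarchy theorems give $\mathrm{NP}\ne\mathrm{NEXPTIME}$ [20]. Hence no certificate of polynomial size that is checkable in polynomial time can always bound $V^{\rm st}$ from above within a factor smaller than $M^{1/12}$.

Hardness persists under the constraints $\|x_i\|_\infty,\|u_i\|_\infty\le L$, since Algorithm 1 obeys them. It therefore extends to constrained nonlinear classes that contain these instances.

The next theorem concerns controllers that never compute or certify the optimal value.

**Theorem 2.** There is a $\delta>0$ such that no deterministic algorithm has both of the following properties on all basic instances with sufficiently many agents.

1. Given the instance, an agent and a rational record, it returns the agent's inputs and next triggering instant in time $2^{M^\delta}$ times a polynomial in the length of these data.
2. The resulting policy satisfies $V(\pi)\le M^\delta V^{\rm st}$.

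*Proof.* By the time hierarchy theorem, some $\mathcal L$ in EXPTIME cannot be decided in time $O(2^{|X|^3})$. Given $X$, take $D$ and $a^*$ from Lemma 2. Build the network of Theorem 1 with $|X|\le s<2|X|$.

For long words, $M\le|X|^{k}$ with a constant $k$. Put $\delta=1/(2k)$, and suppose the algorithm exists. Since $D$ is solvable and $M^\delta\le\sqrt{|X|}<s/128$ for long words, its policy satisfies $V(\pi)<V_+$. The soundness argument applies.

For each cluster, run through its $(2L)^{s^2}$ tests, holding the other clusters fixed, and simulate the network up to time 2. This gives the attainable values of every $g_r$, together with tests attaining them. It also identifies a suitable $\rho$.

Use linear algebra to find attainable group sums for which $a_{1,\rho}=a^*$. Realize each sum by dynamic programming over the residues modulo $p$. One more simulation reveals $o_{1,\rho}$.

The tests in the soundness argument were chosen arbitrarily, so this bit equals $\alpha_1(a^*)$ for some solution. It therefore decides whether $X\in\mathcal L$. The total time is $2^{O(|X|^2\log|X|)}$, a contradiction. ∎

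**Theorem 3.** Every instance satisfies $V^{\rm tt}\le(2MK)^2V^{\rm st}$. For infinitely many $M$, there are basic instances with
$$V^{\rm tt}\ge\tfrac1{14}M^{1/8}\,V^{\rm st}>0.$$

*Proof.* **Lower bound.** Take one cluster, with only the clauses that require a dropped channel. Its network has $M=s^2(L^2+5L+2)\le2s^8$ agents. Lemmas 5 and 6 give $V^{\rm st}\le6sU$. The value is positive because $Q_i\succ0$.

A time-triggered policy with cost below $UP/2$ would make all $P=s^2$ stations rigid, contrary to Lemma 6. Thus $V^{\rm tt}\ge Us^2/2$, and the ratio is at least $s/12\ge M^{1/8}/14$.

**Upper bound.** We adapt the zero-information argument of [13]. Let $u(w)$ be the inputs of a policy $\pi$, and fix the schedule it produces on $w=0$. This schedule has $k\le MK$ blocks. Split $w=\sum_\beta w^\beta$ into these blocks and put
$$\hat u(w)=u(0)+\sum_\beta\big(u(w^\beta)-u(0)\big).$$

By Lemma 4, the term for $\beta$ vanishes on inputs chosen at uninformed events. At informed events, the agent knows the innovation of $\beta$. This determines $u(w^\beta)$, because all other innovations in that run are zero. So $\hat u$ is a time-triggered policy.

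Write $J=\|Z(u,w)\|^2$ with $Z$ affine. Then
$$Z(\hat u(w),w)=\sum_\beta Z(u(w^\beta),w^\beta)-(k-1)Z(u(0),0),$$
whose norm is at most $(2k-1)\sqrt{V(\pi)}$. ∎

**Theorem 4.** Problem $\mathcal P^{\rm tt}$ is EXPTIME-complete, even for basic instances. Here the weights and thresholds are written in binary, and the relative gap may be exponentially small. With instantaneous all-to-all communication, $\mathcal P^{\rm st}$ and $\mathcal P^{\rm tt}$ are in PSPACE.

*Proof.* By Lemma 7, only hardness remains.

**Linear inequalities.** Take the game of Lemma 3. For real functions $f_1,f_2,f_3$ on positions, impose:

- $f_1(q_0)\le0$, and $f_2(q)\ge f_1(q)$ for all $q$;
- $f_1(q)\ge\nu(q)$ at terminal positions;
- $f_1(q)\ge f_2(q^\pm)$ at choice positions;
- $f_1(q)\pm f_3(q)\ge f_2(q^\pm)$ at coin positions.

Each inequality has the form $\sum_{\lambda=1}^3\beta_\lambda f_\lambda(a_\lambda)\ge\beta_0$ with all $\beta_\lambda\in\{0,\pm1\}$.

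If $X\notin\mathcal L$, they hold for $f_1=f_2=\nu$, with $f_3(q)=(\nu(q^+)-\nu(q^-))/2$ at coin positions and zero elsewhere. These functions are bounded by 1.

Put $\epsilon=1/(2^{n+1}+2)$. If every violation is below $\epsilon$, backward induction gives
$$\epsilon>f_1(q_0)>\nu(q_0)-(2^{n+1}+1)\epsilon,$$
so $\nu(q_0)<1$. Hence, if $X\in\mathcal L$, every triple of functions violates some inequality by at least $\epsilon$.

**Network.** Encode an inequality by signs. Use $n$ signs for each $a_\lambda$, and one pair of signs for each of $\beta_1,\beta_2,\beta_3,-\beta_0$, with that number as its mean. A polynomial-size circuit recognizes the valid strings.

Apply the standard reduction through not-all-equal satisfiability to maximum cut [26, Ch. 9]. It gives a multigraph, whose vertices include these signs and a reference vertex 0, and an integer $\Phi^*$. For signs $\sigma$ with $\sigma_0=1$, the function $\Phi(\sigma)=\sum_{\text{edges }ij}(\sigma_i-\sigma_j)^2$ has these properties:

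- it is at most $\Phi^*$;
- every valid string has an extension attaining $\Phi^*$;
- it is at most $\Phi^*-4$ on extensions of invalid strings.

Make each vertex an agent with $R_i=\Omega I$. Add three players with $R_i=I/\Omega$, and put all $Q_i=0$. Player $\lambda$ hears vertex 0 and the vertices of $a_\lambda$ with delay 1. All other delays are 5.

Put $\eta=\epsilon/3$. Penalize differences of first states, with weight 1 on each edge, $1/2$ between player $\lambda$ and each vertex of the pair for $\beta_\lambda$, and $\eta/2$ between vertex 0 and each vertex of the pair for $-\beta_0$. Call this quadratic form $\Psi$. If the vertices have first states $\sigma$ with $\sigma_0=1$, and the players have first states $\eta f_\lambda$, then
$$\Psi=C+\Phi(\sigma)-\Phi^*+2\eta\Big(\beta_0-\sum_{\lambda=1}^3\beta_\lambda f_\lambda\Big)+\eta^2\sum_{\lambda=1}^3 f_\lambda^2, \tag{10}$$
where $C=\Phi^*+3+2\eta$.

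**Case $X\notin\mathcal L$.** Vertices trigger at $0,1,4$ and apply zero input. Players trigger at $0,3,5$ and act only at time 5.

When the vertex disturbances at time 0 are signs $\sigma$, player $\lambda$ sets its first state to $\eta\sigma_0f_\lambda(a_\lambda)$, reading $a_\lambda$ from $\sigma_0\sigma$. Since $\Psi$ is even, (10) gives $\Psi\le C+3\eta^2$. On invalid strings this uses $8\eta\le4$.

For other disturbances, average this rule over independent signs with means $w_i(0)$. The average uses only data the player has, and Jensen's inequality preserves the bound. The players' inputs have magnitude at most 2, so
$$V^{\rm tt}\le C+\eta\epsilon+12/\Omega=:V_-.$$

**Case $X\in\mathcal L$.** Apply signs with $\sigma_0=1$ to the vertices at time 0, and no other disturbance. Under any policy, the final first state of player $\lambda$ is a function $\eta f_\lambda(a_\lambda)$ of its address. Some valid string makes (10) at least $C+2\eta\epsilon$.

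Let $\Lambda$ be the trace of $\Psi$. Vertex inputs $u$ change $\sqrt\Psi$ by at most $\sqrt\Lambda\|u\|$ and cost $\Omega\|u\|^2$. By Cauchy–Schwarz,
$$V^{\rm tt}\ge(C+2\eta\epsilon)/(1+\Lambda/\Omega)=:V_+.$$

An $\Omega$ of polynomial bit length gives $V_-<V_+$. Since EXPTIME is closed under complement, hardness follows. ∎

## V. Numerical Example

The mechanism of Lemma 5 can be checked by hand in a switching game with two stations and $L=2$, each observing the other. Here $y_{r,1}=(d_{r,1}+d_{r,2})/2$ and $y_{r,2}=(d_{r,1}-d_{r,2})/2$, so $|y_{r,1}|+|y_{r,2}|\le1$.

Let $c_r$ be the stronger channel of station $r$, with ties resolved to channel 1. The weaker channel has $y_{r,c}^2\le1/4$. Station 1 drops channel $c_2$, and station 2 drops channel $3-c_1$. Table II shows that exactly one station drops its stronger channel.

**Table II. Loss of the two-station scheduler**

| $(c_1,c_2)$ | Dropped channels | Bound on the loss |
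|---|---|---|
| $(1,1)$ | $(1,2)$ | $1+1/4$ |
| $(1,2)$ | $(2,2)$ | $1/4+1$ |
| $(2,1)$ | $(1,1)$ | $1/4+1$ |
| $(2,2)$ | $(2,1)$ | $1+1/4$ |

The loss $5/4$ is attained at $d_1=(1,1)$, $d_2=(1,0)$. Every fixed choice has loss $2$. The improvement arises although the disturbance of one station places no restriction on that of the other.

## VI. Conclusion

This paper showed that self-triggering can improve the worst-case cost of a delayed linear MAS by a power of the network size. It also showed, unconditionally, that no efficient deterministic method can always come close to the optimal self-triggered cost.

These are worst-case results for the network-wide problem with a hard triggering budget. They do not classify the local subproblem of [1] or address its stability, and they do not say that typical formations are hard. The exponents are not claimed to be sharp. It remains to find the exact exponents and to identify delay patterns and weights for which near-optimal scheduling is tractable.
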